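\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\tclose}{$t$-\textsc{Closeness}}
\newcommand{\match}{\textsc{3D-Matching}}

\begin{document}

\title{On the Hardness of $t$-Closeness Anonymization:\\ One Reduction for All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $t$-closeness principle protects a published table by requiring that, in every group of indistinguishable records, the sensitive values are distributed almost as they are in the whole table. Liang and Yuan proved that meeting this requirement with the fewest suppressed cells is NP-hard for every constant $t\in[0,1)$. Their proof treats five ranges of $t$ separately and uses three different NP-hard problems.

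We prove the theorem by one short reduction from 3-dimensional matching, with no case distinction on $t$. The reduction also gives a stronger statement: for every $t$, the hard instances use the equal-distance metric and an alphabet of constant size.
\end{abstract}

\section{Introduction}

A hospital that publishes its records must keep each patient's \emph{sensitive attribute}, such as the diagnosis, from being traced back to the patient. Deleting names is not enough, because \emph{quasi-identifiers} such as age and postal code may together single out a person. A common remedy is to divide the records into groups and to make the quasi-identifiers look the same within each group.

An anonymization principle specifies which groups are safe. Under $k$-anonymity \cite{samarati,sweeney}, a group needs at least $k$ records. Under $l$-diversity \cite{ldiv}, no sensitive value may be too frequent in a group. Under $t$-closeness, due to Li, Li and Venkatasubramanian \cite{llv}, the distribution of sensitive values in a group must lie within distance $t$ of their distribution in the table.

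\subsection{Theoretical Models of Anonymization}

We work in the suppression model of Meyerson and Williams \cite{mw}. Whenever the records of a group disagree on a quasi-identifier, that attribute is replaced by `$\star$' throughout the group, and the aim is to use as few stars as possible. The main theorem of Liang and Yuan \cite[Theorem~1]{ly} states that this problem is NP-hard under $t$-closeness for every constant $0\le t<1$. Table~\ref{tab:old} shows how their proof is assembled. In its last three lines, hardness is first proved for $k$-anonymity with $k$ linear in the number $n$ of records, and a further reduction carries it over to $t$-closeness.

\begin{table}[ht]
\centering
\begin{tabular}{|c||l|l|}
\hline
Threshold & Reduction from & Place in \cite{ly}\\
\hline
$0\le t<1/3$ & 3-dimensional matching & Theorem 6\\
$1/3\le t<1/2$ & 3-dimensional matching, with a special metric & Theorem 7\\
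$t=1/2$ & minimum bisection & Theorem 3, Lemma 1\\
$1/2<t<2/3$ & clique & Theorem 5, Lemma 1\\
$2/3\le t<1$ & minimum bisection, followed by padding & Theorems 3, 4, Lemma 1\\
\hline
\end{tabular}
\caption{The five cases in the proof of Liang and Yuan.}\label{tab:old}
\end{table}

\subsection{Our Contributions}

We replace all five cases by one reduction, about as long as the first case alone. The idea is to let the \emph{number of sensitive values} depend on $t$, so that the intended groups always have three records. Suppose that $q\ge3$ sensitive values are equally frequent and pairwise at distance 1. A group that contains at most two of the values is at distance at least $1-2/q$ from the table, while three records with different values are at distance $1-3/q$. The intervals
\[
[\,1-3/q,\;1-2/q\,),\qquad q=3,4,5,\ldots
\]
cover $[0,1)$. Hence every threshold, for a suitable $q$, rejects the first kind of group and accepts the second. This is what a reduction from 3-dimensional matching needs. To make the values equally frequent, we take $q$ copies of the matching instance and shift the values cyclically from each copy to the next.

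The proof retains every restriction under which hardness of $t$-closeness is stated in \cite{ly}: three sensitive values for $t<1/3$, four for $1/3\le t<1/2$, and the equal-distance metric for $t\ge1/2$. It extends the last restriction to all $t$. For $t\ge1/2$ it also lowers the number of sensitive values from $n$ to a constant. A small variation gives hardness with seven quasi-identifiers. The hardness of $k$-anonymity for $k=\Omega(n)$, a separate theorem of \cite{ly}, is neither used nor reproved here.

\subsection{Related Work}

Meyerson and Williams \cite{mw} proved $k$-anonymity NP-hard by encoding a matching instance as a table with a row for each element and a column for each tuple. Xiao, Yi and Tao \cite{xyt} adapted this table to $l$-diversity. They kept the alphabet small by filling the unused cells of each row with its sensitive value. Our table and its cost analysis follow theirs. Blocki and Williams \cite{bw} proved 3-anonymity hard with 27 columns by starting from bounded-occurrence matching and using the names of triples as symbols, and we borrow this device for the seven-column variation.

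The closest work is that of Liang and Yuan \cite{ly}. For $t<1/3$ our argument is essentially their Theorem~6. Our distance calculation also has a counterpart in their Lemma~1, where all $n$ records receive different sensitive values. What we add is the choice of a constant $q$ and the cyclically shifted copies, which make the matching argument work for every $t$. We know of no earlier proof for the full range other than the one in \cite{ly}.

\subsection{Paper Organization}

Section~\ref{sec:pre} gives the definitions, Section~\ref{sec:hard} contains the proof, and Section~\ref{sec:con} closes with some remarks.

\section{Preliminaries}\label{sec:pre}

A \emph{table} $\calT$ has $n$ rows over an alphabet $\Sigma$. Each row consists of $m$ quasi-identifier (QI) values and one sensitive attribute (SA) value, the latter taken from a set $\Sigma_s\subseteq\Sigma$. Rows with equal contents count as different rows. A \emph{group} is a nonempty set $M$ of rows, and its cost is the number of cells it suppresses:
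\[
\cost(M)=|M|\cdot(\text{number of QI columns that are not constant on }M).
\]
The cost of a partition of $\calT$ into groups is the total cost of these groups.

\subsection{$t$-Closeness Principle}

The \emph{SA space} is $\Sigma_s$ together with a metric whose largest distance is 1. For $i\in\Sigma_s$, let $\prob(M)[i]$ be the fraction of rows of $M$ with SA value $i$. The \emph{Earth-Mover Distance} $\emd(\mathbf A,\mathbf B)$ between two distributions on $\Sigma_s$ is the least work needed to turn $\mathbf A$ into $\mathbf B$, where moving mass $x$ over distance $d$ takes work $xd$. A group $M$ is \emph{$t$-close} if $\emd(\prob(M),\prob(\calT))\le t$. A \emph{$t$-closeness partition} is a partition of $\calT$ into $t$-close groups.

\begin{problem}[\tclose]
For a given table and SA space, compute a cheapest $t$-closeness partition.
\end{problem}

In the \emph{equal-distance space}, any two different SA values are at distance 1.

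\begin{fact}[\cite{llv}]\label{fact:emd}
In the equal-distance space, $\emd(\mathbf A,\mathbf B)=\sum_{i\in\Sigma_s}\max\{0,\,\mathbf B[i]-\mathbf A[i]\}$.
\end{fact}

Indeed, each point $i$ must receive its deficit from other points, and moving the surpluses onto the deficits takes no more work than that.

\subsection{3-Dimensional Matching}

An instance of \match{} consists of disjoint sets $X_0,X_1,X_2$ of equal size and a nonempty family of distinct \emph{triples}, each a set with exactly one element from each $X_i$. The question is whether $X_0\cup X_1\cup X_2$ can be partitioned into triples of the family. This problem is NP-complete \cite{karp}. The proof of Theorem~\ref{thm:main} relies on no other outside result.

\section{NP-hardness Results}\label{sec:hard}

\begin{theorem}\label{thm:main}
Let $t\in[0,1)$ be any constant and let $q=\lfloor 2/(1-t)\rfloor+1$. Then \tclose{} is NP-hard, even in the equal-distance space with $|\Sigma_s|=q$ and $|\Sigma|=q+1$.
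\end{theorem}

\begin{proof}
We have $q\ge3$ and $2<q(1-t)\le 2+(1-t)\le3$, so
\begin{equation}\label{equ:q}
1-\frac3q\;\le\;t\;<\;1-\frac2q.
\end{equation}

Given an instance of \match, take $q$ disjoint copies of it, numbered $0,\ldots,q-1$. Let $U$ be the set of all their elements, let $n=|U|$, and let $e_1,\ldots,e_m$ be all their triples. Each triple lies within one copy, so the answer to the given instance is yes exactly when $U$ can be partitioned into triples.

Label each element $u$ of the set $X_i$ in copy $a$ with $s(u)=(a+i)\bmod q$. The three labels in a triple are different, because $q\ge3$. All $q$ labels are equally frequent, because the $q$ copies of an original element receive each label once.

The table $\calT$ has one row for each $u\in U$, which we identify with $u$. Its SA value is $s(u)$, and its $j$-th QI value, for $1\le j\le m$, is
\[
\calT[u][j]=\begin{cases}\#&\text{if }u\in e_j,\\ s(u)&\text{otherwise,}\end{cases}
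\]
where $\#$ is a new symbol. The SA space is the equal-distance space on $\{0,\ldots,q-1\}$. Since $q$ is a constant, the construction takes polynomial time.

As $\prob(\calT)$ is uniform, each label missing from a group $M$ contributes $1/q$ to $\emd(\prob(M),\prob(\calT))$ in Fact~\ref{fact:emd}. A group with at most two labels is therefore at distance at least $1-2/q$. A triple is at distance exactly $1-3/q$, since its own labels have frequency $1/3\ge1/q$ and contribute nothing. By (\ref{equ:q}), \emph{every triple is $t$-close, and every $t$-close group contains at least three different labels.}

Now let $M$ be a $t$-close group on which column $j$ is constant. The common entry is not a label, or else all rows of $M$ would have that label. So it is $\#$, which means $M\subseteq e_j$, and then $M=e_j$ because $|M|\ge3$. Conversely, column $j$ is constant on $e_j$. The triples are distinct, so every $t$-close group $M$ satisfies
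\begin{equation}\label{equ:cost}
\cost(M)=\begin{cases}|M|\,(m-1)&\text{if $M$ is one of the triples,}\\ |M|\,m&\text{otherwise.}\end{cases}
\end{equation}

We conclude that $U$ can be partitioned into triples if and only if $\calT$ has a $t$-closeness partition of cost at most $n(m-1)$. For the ``only if'' direction, a partition into triples is a $t$-closeness partition, and it costs $n(m-1)$ by (\ref{equ:cost}). For the ``if'' direction, (\ref{equ:cost}) shows that a $t$-closeness partition costs more than $n(m-1)$ unless all its groups are triples. This proves the theorem.
\end{proof}

The reduction depends on $t$ only through the integer $q$, so irrational thresholds need no extra care. We have $q=3$ for $0\le t<1/3$ and $q=4$ for $1/3\le t<1/2$. Table~\ref{tab:labels} shows the labels in the second case, where a triple is at distance $1/4$ from the table and a group with at most two labels is at distance at least $1/2$.

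\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
& Copy 0 & Copy 1 & Copy 2 & Copy 3\\
\hline
$X_0$ & 0 & 1 & 2 & 3\\
$X_1$ & 1 & 2 & 3 & 0\\
$X_2$ & 2 & 3 & 0 & 1\\
\hline
\end{tabular}
\caption{The labels for $q=4$.}\label{tab:labels}
\end{table}

As a by-product, the same proof can bound the number of columns instead of the alphabet size.

\begin{corollary}\label{cor:seven}
For $t$ and $q$ as in Theorem~\ref{thm:main}, \tclose{} is NP-hard on tables with seven QI columns, even in the equal-distance space with $|\Sigma_s|=q$.
\end{corollary}

\begin{proof}
\match{} remains NP-complete when no element lies in more than three triples \cite[problem SP1]{gj}. Start from such an instance, and form the copies and labels as before. Each triple meets at most six others, so we can greedily sort the triples into seven classes, each consisting of pairwise disjoint triples. Use one QI column for each class. In column $c$, row $u$ holds a new symbol $\#_e$ if $u$ lies in a triple $e$ of class $c$, and holds $s(u)$ otherwise.

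As before, the common entry of a constant column on a $t$-close group $M$ cannot be a label, and a common entry $\#_e$ forces $M=e$. Thus column $c$ is constant on $M$ exactly when $M$ is a triple of class $c$. Equation (\ref{equ:cost}) therefore holds with 7 in place of $m$, and $U$ can be partitioned into triples if and only if some $t$-closeness partition costs at most $6n$.
\end{proof}

\section{Conclusions}\label{sec:con}

One reduction from \match{} shows that \tclose{} is NP-hard at every constant threshold below 1. Liang and Yuan \cite{ly} also proved that the problem is fixed-parameter tractable in $m$ and $|\Sigma|$ together. By Theorem~\ref{thm:main} and Corollary~\ref{cor:seven}, neither parameter suffices alone at any such threshold, unless $\mathrm{P}=\mathrm{NP}$.

Our reduction uses about $2/(1-t)$ sensitive values. It would be interesting to find an equally short proof in which their number does not depend on $t$.

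\end{document}
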